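\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,xspace,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\NetKAT}{\textsf{NetKAT}\xspace}
\newcommand{\SK}{\textsf{StacKAT}\xspace}
\newcommand{\SKP}{\textsf{StacKAT}\textsuperscript{+}\xspace}
\newcommand{\Sem}[1]{\llbracket #1\rrbracket}
\newcommand{\push}[1]{\mathsf{push}(#1)}
\newcommand{\pop}[1]{\mathsf{pop}(#1)}
\newcommand{\dup}{\mathsf{dup}}
\newcommand{\emp}{\mathsf{empty}}
\newcommand{\blk}{\mathsf{blk}}
\newcommand{\Pk}{\mathsf{Pk}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tst}[2]{(#1{=}#2)}
\newcommand{\mut}[2]{(#1{\leftarrow}#2)}
\newcommand{\reg}[1]{\langle #1\rangle}

\title{\SK with Histories and Negation:\\ Tight Complexity and Finite Axiomatizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

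\begin{document}
\maketitle

\begin{abstract}
\SK is a network verification language whose packets carry header fields and an unbounded stack. Jacobs et al.\ proved that its input-output equivalence is decidable. They also axiomatized the fragment without fields using an infinite family of rules, and conjectured that Kleene algebra with the three basic push-pop laws is incomplete for it. We strengthen both results. First, we add a $\dup$ operator that logs the entire packet, stack included, and negation of arbitrary programs. Equivalence in this language compares whole packet histories. We show that it is 2EXPTIME-complete, and EXPTIME-complete when the number of fields is bounded. Second, we refute the conjecture. For any finite sets of fields and values, we then obtain finite, complete, quasi-equational axiomatizations of full \SK and of its extension with both $\dup$ and negation.
\end{abstract}

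\section{Introduction}

\SK, introduced by Jacobs, Foster, Kapp\'e, Kozen, Saada, Silva, and Wagemaker~\cite{stackat}, adds a stack to the $\dup$-free fragment of \NetKAT~\cite{netkat}. Its programs are regular expressions over header tests, header assignments, pushes, and pops, and they denote relations between input and output packets. The stack makes it possible to describe tunnels, source routes, and MPLS labels. The main theorem of~\cite{stackat} is that equivalence remains decidable: it is EXPSPACE-complete in general, and PSPACE-complete for the \emph{push-pop fragment}, which has no header fields.

This theory has two gaps. First, an input-output relation says nothing about the route of a packet. \NetKAT expresses properties of routes, such as waypointing, with an action $\dup$ that appends the current packet to a history. Jacobs et al.\ simulate $\dup$ by pushing the header, which works for \NetKAT programs but interferes with a program that uses the stack for its own purposes. They also note that a separate write-only log makes equivalence undecidable.

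Second, the algebraic theory is unfinished. Writing $a$ for $\push a$ and $\bar a$ for $\pop a$, a stack satisfies
\begin{equation}
a\bar a=1,\qquad\qquad a\bar b=0\quad(a\ne b),\qquad\qquad \bar aa\le 1. \tag{S}\label{eq:S}
\end{equation}
The completeness theorem of~\cite[Section~6]{stackat} covers only the push-pop fragment. In place of the third law, it uses an infinite family of rules whose premises are computed by a language-theoretic construction. Its authors ask whether the laws~\eqref{eq:S} suffice over Kleene algebra (KA), and conjecture that they do not.

This paper closes both gaps. We work with the following language, which we call \SKP:
\[
e ::= \underbrace{0\mid 1\mid e_1+e_2\mid e_1\cdot e_2\mid e^*\mid f{=}v\mid f{\leftarrow}v\mid \push v\mid \pop v}_{\text{\SK}}\mid\underbrace{\dup\mid\neg e}_{\text{added here}}
\]
As in \NetKAT, $\dup$ logs the \emph{whole} packet, so a history is a word over an infinite alphabet. The test $\neg e$ passes those packets that $e$ cannot return unchanged without logging. This is the clause that defines negation of predicates in \NetKAT, applied to all programs. On \SK programs, the new equivalence coincides with the old one.

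Logging the stack is what avoids undecidability. Two runs with the same history have the same stack at every $\dup$, so a single stack can serve both programs. The difficulty lies between two $\dup$s, where each program can push and pop without bound. Our procedure summarizes these detours by a finite automaton on stacks, after which both programs can be made to follow the shortest path between consecutive logged stacks.

For completeness, the obstacle is that $\bar aa\le1$ must be applied an unbounded number of times in the middle of a word, and that the right place to stop depends on both halves of the word. We show that a finite monoid determines where to stop, and that one star induction then performs all the cancellations.

\paragraph{Contributions}
The sets of fields and values are finite throughout. We prove the following.
\begin{itemize}
\item Equivalence of \SKP programs is 2EXPTIME-complete, and EXPTIME-complete for a bounded number of fields. The lower bounds do not use negation (Theorem~\ref{thm:complexity}).
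\item KA with~\eqref{eq:S} is complete for the push-pop fragment, which refutes the conjecture of~\cite{stackat} (Theorem~\ref{thm:pushpop}). Adding finitely many header equations gives completeness for full \SK, with no auxiliary operators (Theorem~\ref{thm:full}).
\item Eight further axioms give completeness for \SKP (Theorem~\ref{thm:plus}). Derivations in this system may use negation even when the programs being compared do not.
\end{itemize}
Section~\ref{sec:related} describes the earlier techniques on which we build. Proofs that are not given in the main text are in Appendix~\ref{app}.

\begin{figure}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{cll}
\textbf{Syntax}&\textbf{Meaning}&\textbf{Set of histories $\Sem{\cdot}$}\\\hline
$0$&drop&$\emptyset$\\
$1$&skip&$\{\pi\pi\mid\pi\in\Pk\}$\\
$e_1+e_2$&choice&$\Sem{e_1}\cup\Sem{e_2}$\\
$e_1\cdot e_2$&sequence&$\{\eta\eta'\mid \eta\pi\in\Sem{e_1},\ \pi\eta'\in\Sem{e_2},\ \pi\in\Pk\}$\\
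$e^*$&iteration&$\bigcup_{i\ge0}\Sem{e^i}$\\
$f{=}v$&test a field&$\{(\alpha,s)(\alpha,s)\mid\alpha(f)=v\}$\\
$f{\leftarrow}v$&set a field&$\{(\alpha,s)(\alpha[f\mapsto v],s)\mid(\alpha,s)\in\Pk\}$\\
$\push v$&push $v$&$\{(\alpha,s)(\alpha,vs)\mid(\alpha,s)\in\Pk\}$\\
$\pop v$&pop $v$&$\{(\alpha,vs)(\alpha,s)\mid(\alpha,s)\in\Pk\}$\\\hline
$\dup$&log the packet&$\{\pi\pi\pi\mid\pi\in\Pk\}$\\
$\neg e$&negation&$\Sem1\setminus\Sem e$\\\hline
\end{tabular}
\caption{The semantics of \SKP. Without the last two rows, all histories have length two and we recover the relational semantics of \SK.}
\label{fig:sem}
\end{figure}

\section{A Tour of \SKP}

Fix a finite set $F$ of fields and a finite nonempty set $V$ of values. A \emph{header} is a map $\alpha:F\to V$, a \emph{stack} is a word $s\in V^*$ with its top on the left, and a \emph{packet} $\pi\in\Pk$ is a pair $(\alpha,s)$. A \emph{history} is a word $\pi_0\pi_1\cdots\pi_k\pi_{k+1}$ over $\Pk$ with $k\ge0$. It consists of an input, $k$ logged packets, and an output. Figure~\ref{fig:sem} assigns a set of histories to each program, and we write $e\equiv e'$ when $\Sem e=\Sem{e'}$. We identify histories of length two with pairs. A $\dup$-free program that mentions no fields is regarded as a relation on stacks.

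For example, the tunnels $a\cdot\dup\cdot\bar a$ and $b\cdot\dup\cdot\bar b$ both deliver every packet unchanged. They are inequivalent for $a\ne b$, because the history shows which label was carried.

\subsection{Syntactic Sugar}

For a word $x=a_1\cdots a_k$, put $\pop x=\bar a_1\cdots\bar a_k$ and $\push x=a_k\cdots a_1$. Thus $\pop x\push z$ relates $xy$ to $zy$ for every $y$. For a regular language $L\subseteq V^*$, let $\pop L$ and $\push L$ be regular expressions for $\{\pop x\mid x\in L\}$ and $\{\push x\mid x\in L\}$. For regular $W\subseteq V^*$, define
\begin{align*}
e^\circ&\triangleq\neg\neg e, &
\top&\triangleq\Big(\prod_{f\in F}\sum_{v\in V}\mut fv\Big)\pop{V^*}\,\push{V^*},\\
\emp&\triangleq\neg\sum_{a\in V}\bar aa, &
\reg W&\triangleq\big(\pop{V^*}\cdot\emp\cdot\push W\big)^\circ.
\end{align*}
Then $\Sem{e^\circ}=\Sem e\cap\Sem1$, and $\top$ relates any two packets. The program $\emp$ tests that the stack is empty, and $\reg W$ tests that it belongs to $W$. Already $\emp$ is beyond \SK, whose relations are closed under appending a common suffix to both stacks.

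\subsection{What Can Be Expressed in \SKP}

Let $\mathit{hop}$ be a $\dup$-free program for one forwarding step, let $\mathit{in}$ and $\mathit{out}$ be tests, and put $\mathit{net}=\mathit{in}\cdot(\mathit{hop}\cdot\dup)^*\cdot\mathit{out}$.
\begin{itemize}
\item \textbf{Path equivalence.} Two such networks are equivalent when they deliver packets along the same routes, with the same header and label stack at each hop.
\item \textbf{Waypointing.} Let $p=\tst{\mathsf{sw}}{3}\cdot\reg W$. Every delivered packet is logged at switch $3$ with a stack in $W$ exactly when $\Sem{\mathit{net}}\subseteq\Sem{(\top\dup)^*\top\,p\,\dup\,\top(\dup\,\top)^*}$.
\item \textbf{Loop freedom.} No admitted packet ever repeats a header and stack exactly when $\mathit{in}\cdot\mathit{hop}^*\cdot(\mathit{hop}\cdot\mathit{hop}^*)^\circ\equiv0$.
\end{itemize}

\section{Decidability of Equivalence}\label{sec:dec}

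The input consists of two programs $e,e'$ and explicit lists of $F$ and $V$. Let $n$ be its size. We proceed in three steps:
\begin{enumerate}
\item translate the programs into automata that walk on the tree of stacks;
\item summarize the walks that return to the stack at which they started;
\item search for a distinguishing history with a single pushdown system.
\end{enumerate}

\subsection{From Programs to Automata}

Let $g$ range over $e$, $e'$, and the subexpressions that occur directly under a negation. View $g$ as a regular expression whose letters are primitive actions and maximal negated subexpressions. Build a linear-size NFA for it, with one initial state $\mathsf{in}_g$ and one final state $\mathsf{out}_g$, labeling empty edges by $1$. These automata are disjoint and have $O(n)$ states in total.

Let $C$ be the set of pairs of a state and a header, so $|C|=O(n\,|V|^{|F|})$. A \emph{configuration} is an element of $C\times V^*$. A step follows an edge and applies its label to the current packet according to Figure~\ref{fig:sem}. The runs from $\mathsf{in}_g$ to $\mathsf{out}_g$ then produce exactly the histories in $\Sem g$. A run is \emph{silent} if it takes no $\dup$ edge. We write $P_a,Q_a\subseteq C\times C$ for the relations given by the $\push a$ and $\pop a$ edges, and we compose relations from left to right.

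\subsection{Summarizing Detours}

Define the \emph{summary} of a stack $s$ by
\[
\Lambda(s)=\{(c,c')\mid\text{there is a silent run from $(c,s)$ to $(c',s)$}\}.
\]
The run may visit any stacks on the way. The summary determines all negations, since $\neg g$ passes $(\alpha,s)$ iff $((\mathsf{in}_g,\alpha),(\mathsf{out}_g,\alpha))\notin\Lambda(s)$. It can be maintained by a deterministic automaton that reads the stack from the bottom, and nested negations do not make this automaton any larger than $2^{|C|^2}$.

\begin{lemma}\label{lem:summary}
$\Lambda(as)$ is a function of $a$ and $\Lambda(s)$. This function and $\Lambda(\eps)$ can be computed in time polynomial in $n$ and $2^{|C|^2}$.
\end{lemma}

Stacks form a tree in which $s$ is adjacent to each $as$. The unique simple path between two stacks pops down to their longest common suffix and then pushes. Every silent run consists of this path and detours from it.

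\begin{lemma}\label{lem:path}
Let $s_0,\dots,s_k$ be a simple path, and let $X_i$ be $P_a$ or $Q_a$ according to whether its $i$th move pushes or pops $a$. There is a silent run from $(c,s_0)$ to $(c',s_k)$ iff
$(c,c')\in\Lambda(s_0)X_1\Lambda(s_1)\cdots X_k\Lambda(s_k)$.
\end{lemma}

\subsection{Deciding Equivalence}

\begin{theorem}\label{thm:upper}
Equivalence of \SKP programs is decidable in time polynomial in $n$ and $2^{|C|^2}$.
\end{theorem}
\begin{proof}
We build a pushdown system that guesses a history. It represents a stack $s=a_1\cdots a_k$ by storing $\Lambda(a_{i+1}\cdots a_k)$ next to each $a_i$ and keeping $\Lambda(s)$ in its control state. By Lemma~\ref{lem:summary}, pushes and pops can maintain this representation. The control state also holds a set $S\subseteq C$ and the previous move, if there is one.

The system first pushes an arbitrary stack $s$, chooses a header $\alpha$, and sets $S:=\{(\mathsf{in}_e,\alpha),(\mathsf{in}_{e'},\alpha)\}\,\Lambda(s)$, with no previous move. It then repeats the following operations in any order.
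\begin{description}
\item[Move.] Push or pop a symbol $a$, provided this does not undo the previous move. If $s'$ is the new stack, set $S:=SP_a\Lambda(s')$ or $S:=SQ_a\Lambda(s')$, respectively.
\item[Log.] Choose a header $\beta$, forget the previous move, and, for the current stack $s$, set
\[S:=\{(q',\beta)\mid(q,\beta)\in S,\ q\xrightarrow{\dup}q'\}\,\Lambda(s).\]
\end{description}
A control state is a \emph{target} if, for some $\beta$, the set $S$ contains exactly one of $(\mathsf{out}_e,\beta)$ and $(\mathsf{out}_{e'},\beta)$.

In a tree, the walks that never undo the previous move are exactly the simple paths. Lemma~\ref{lem:path} and induction on $k$ therefore give the following invariant. Suppose the system has chosen the input $\pi_0$, has logged $\pi_1,\dots,\pi_k$, and is at stack $s$. Then $S$ is the set of all $c$ such that some run of $e$ or $e'$ on input $\pi_0$ logs precisely $\pi_1,\dots,\pi_k$ and ends in $(c,s)$. Moreover, every choice of $\pi_0,\dots,\pi_k$ and $s$ can be realized. Hence a target is reachable iff some history belongs to exactly one of $\Sem e$ and $\Sem{e'}$.

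The system has size polynomial in $n$ and $2^{|C|^2}$, and control-state reachability in pushdown systems is decidable in polynomial time~\cite{bem}.
\end{proof}

When the programs differ, a path to a target spells out a counterexample history.

\subsection{Computational Complexity}

The procedure is optimal. For the lower bound, one program traverses a guessed computation tree of an alternating machine, keeping the current branch on the stack. The other program produces every history in which some logged stack contains an error.

\begin{lemma}\label{lem:lower}
Equivalence of negation-free \SKP programs is 2EXPTIME-hard. It is EXPTIME-hard when there are no fields.
\end{lemma}

Since $|C|$ is at most exponential in $n$, and polynomial when $|F|$ is bounded, Theorem~\ref{thm:upper} and Lemma~\ref{lem:lower} combine as follows.

\begin{theorem}\label{thm:complexity}
Equivalence of \SKP programs is 2EXPTIME-complete. For every fixed bound on the number of fields, it is EXPTIME-complete. Both statements also hold without negation.
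\end{theorem}

\section{Axiomatization and Completeness for \SK}\label{sec:ax}

\begin{figure}[t]
\textbf{Header axioms.}
\begin{align*}
&\text{(H1)}\ \ \mut fv\mut fw=\mut fw &&\text{(H2)}\ \ \mut fv\tst fv=\mut fv\\
&\text{(H3)}\ \ \tst fv\mut fv=\tst fv &&\text{(H4)}\ \ \tst fv\tst fw=0\quad(v\ne w)\\
&\text{(H5)}\ \ \textstyle\sum_{v}\tst fv=1 &&\text{(H6)}\ \ \varphi\psi=\psi\varphi
\end{align*}
In (H6), $\varphi$ tests or sets a field, and $\psi$ is a push, a pop, or tests or sets a different field.

\medskip
\textbf{Axioms for negation and $\dup$}, for all $e$ and $g$.
\begin{align*}
&\text{(N1)}\ \ \neg e+\neg\neg e=1 &&\text{(N2)}\ \ \neg e\cdot\neg\neg e=0\\
&\text{(N3)}\ \ \neg(e+g)=\neg e\cdot\neg g &&\text{(N4)}\ \ \neg\neg e\le e\\
&\text{(N5)}\ \ e\le1\ \Rightarrow\ e\le\neg\neg e &&\text{(Fin)}\ \ 1\le\pop{V^*}\cdot\emp\cdot\push{V^*}\\
&\text{(D1)}\ \ \neg e\cdot\dup=\dup\cdot\neg e &&\text{(D2)}\ \ \neg(e\cdot\dup\cdot g)=1
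\end{align*}
\caption{The axioms used in addition to KA and~\eqref{eq:S}.}
\label{fig:ax}
\end{figure}

From now on, $=$ and $\le$ between programs mean provability from the axioms under discussion, and $e\le e'$ abbreviates $e+e'=e'$. Recall that KA consists of the idempotent semiring laws, the unfolding laws $1+ee^*=e^*=1+e^*e$, and the induction rules $g+ee'\le e'\Rightarrow e^*g\le e'$ and $g+e'e\le e'\Rightarrow ge^*\le e'$. Soundness of KA, of~\eqref{eq:S}, and of Figure~\ref{fig:ax} is immediate from Figure~\ref{fig:sem}, so we only prove completeness.

We use the following facts from Kozen~\cite{kozen}. KA proves every valid inclusion between regular expressions. Matrices over a Kleene algebra satisfy the KA axioms whenever their dimensions match. Every regular expression provably equals $uA^*v$, where $A$ is the transition matrix of an NFA for it and $u,v$ are $0/1$ vectors. Finally, the \emph{simulation rule}
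\[
XA\le BX\ \Rightarrow\ XA^*\le B^*X
\]
is derivable, as are its versions with $\ge$ and with $=$.

\subsection{Completeness for the Push-Pop Fragment}

We state two lemmas in a form that can be reused in Section~\ref{sec:plus}. Both hold in any system containing KA and~\eqref{eq:S}. A \emph{typing} is a finite set $T$, a map $\tau\mapsto a\tau$ on $T$ for each $a\in V$, and programs $(t_\tau)_{\tau\in T}$ such that
\begin{equation}\label{eq:typing}
\sum_{\tau}t_\tau=1,\qquad t_\sigma t_\tau=0\quad(\sigma\ne\tau),\qquad \bar a\,t_\tau\,a\le t_{a\tau}.
\end{equation}
In this section we only need the \emph{trivial typing}, with one type and $t_\tau=1$. Its third condition is the axiom $\bar aa\le1$. For the trivial typing, the first lemma is the normal form theorem of~\cite{stackat}.

\begin{lemma}\label{lem:nf}
Given a typing, every regular expression over pushes, pops, and the $t_\tau$ provably equals a finite sum of terms $\pop L\,t_\tau\,\push{L'}$ with $L,L'$ regular.
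\end{lemma}

Let $h:V^*\to M$ be a surjective morphism onto a finite monoid. Write $[m]=h^{-1}(m)$, and abbreviate $m\,h(a)$ to $ma$. Define the \emph{blocks}
\[
\blk(m,\tau,n)=\pop{[m]}\;t_\tau\;\push{[n]},
\]
and write $\blk(G)$ for the sum of the blocks indexed by a set $G$ of triples. The next lemma is the key step.

\begin{lemma}[Cancellation]\label{lem:cancel}
Let $D,G\subseteq M\times T\times M$. Suppose that for each $(m,\tau,n)\in G\setminus D$ there is a letter $a$ such that
\begin{enumerate}[(i)]
\item every word in $[m]\cup[n]$ ends in $a$, and
\item $(m',a\tau,n')\in G$ whenever $m'a=m$ and $n'a=n$.
\end{enumerate}
Then $\blk(G)\le\blk(D)$ is provable.
\end{lemma}
\begin{proof}
Define an $M\times M$ matrix $Q$ and column vectors $g,d$ by
\[
Q_{k,m}=\sum_{a\,:\,ka=m}\bar a,\qquad
g_m=\sum_{(m,\tau,n)\in G}t_\tau\,\push{[n]},\qquad
d_m=\sum_{(m,\tau,n)\in D}t_\tau\,\push{[n]}.
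\]
Since $(Q^*)_{1,m}=\pop{[m]}$, we have $\blk(G)=(Q^*g)_1$ and $\blk(D)=(Q^*d)_1$.

We claim that $Qg\le g+Qd$. A summand of $(Qg)_k$ has the form $\bar a\,t_\tau\,\push{[n]}$ with $(ka,\tau,n)\in G$. If this triple is in $D$, the summand occurs in $(Qd)_k$. Otherwise the hypothesis applies. Its letter must be $a$, because $[ka]$ contains the nonempty set $[k]a$. By~(i), $[n]=\bigcup_{n'a=n}[n']a$. Hence~\eqref{eq:typing} and~(ii) give
\[
\bar a\,t_\tau\,\push{[n]}=\sum_{n'a=n}\bar a\,t_\tau\,a\,\push{[n']}\le\sum_{n'a=n}t_{a\tau}\,\push{[n']}\le g_k,
\]
which proves the claim.

The vector $Y=g+Q^*d$ therefore satisfies $g+QY\le Y$, and star induction yields $Q^*g\le g+Q^*d$. Since $\eps\in[1]$, condition~(i) shows that no triple $(1,\tau,n)$ lies in $G\setminus D$. Thus $g_1\le d_1$, and so $(Q^*g)_1\le(Q^*d)_1$.
\end{proof}

\paragraph{Example}
Take $V=\{a\}$, the trivial typing (which we omit from triples), and $M=\{1,m\}$ with $[m]=a^+$. For $G=M\times M$ and $D=G\setminus\{(m,m)\}$, the lemma gives $\bar a^*a^*\le\bar a^*+a^*$. The same argument proves every valid inclusion.

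\begin{theorem}\label{thm:pushpop}
KA with the laws~\eqref{eq:S} is sound and complete for the push-pop fragment of \SK.
\end{theorem}
\begin{proof}
Suppose $\Sem e\subseteq\Sem{e'}$. Apply Lemma~\ref{lem:nf} with the trivial typing, and choose $h$ to recognize all languages in the two normal forms. Then $e=\blk(E)$ and $e'=\blk(D)$ for some $E,D\subseteq M\times M$. A pair of stacks is in $\Sem{e'}$ iff it can be written as $(xy,zy)$ with $(h(x),h(z))\in D$. Call such a $y$ a \emph{witness} for the pair. Let
\[
G=\{(m,n)\mid [m]\times[n]\subseteq\Sem{e'}\}.
\]
Then $E\subseteq G$, so it suffices to check the hypothesis of Lemma~\ref{lem:cancel}.

Let $(m,n)\in G\setminus D$. Every pair in $[m]\times[n]$ has a witness, and the witness cannot be empty. So every word of $[m]$ ends in the same letter as every word of $[n]$. Both classes are nonempty, so this is one letter $a$, and~(i) holds. For~(ii), let $m'a=m$, $n'a=n$, $x\in[m']$, and $z\in[n']$. The pair $(xa,za)$ has a nonempty witness $ya$, and then $y$ is a witness for $(x,z)$. Hence $(m',n')\in G$.
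\end{proof}

\subsection{Completeness for Full \SK}

For headers $\alpha,\beta$, put $\iota_{\alpha\beta}=\prod_{f\in F}\tst f{\alpha(f)}\mut f{\beta(f)}$. Call a program \emph{central} if it provably commutes with every $\iota_{\alpha\beta}$. Pushes and pops are central by (H6). For a matrix $X$ indexed by headers, put $\widehat X=\sum_{\alpha,\beta}\iota_{\alpha\beta}X_{\alpha\beta}$.

\begin{lemma}\label{lem:header}
Assume KA and (H1)--(H6), and let $\mathcal X$ be a set of central programs. Every regular expression over $\mathcal X$ and the header tests and assignments provably equals some $\widehat X$, where the entries of $X$ are regular expressions over $\mathcal X$.
\end{lemma}

\begin{theorem}\label{thm:full}
KA with~\eqref{eq:S} and (H1)--(H6) is sound and complete for \SK.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:header}, write $e=\widehat X$ and $e'=\widehat{X'}$ with push-pop entries. The pair $(\alpha,s)(\beta,s')$ is in $\Sem{\widehat X}$ iff $(s,s')\in\Sem{X_{\alpha\beta}}$. So $\Sem e\subseteq\Sem{e'}$ implies $\Sem{X_{\alpha\beta}}\subseteq\Sem{X'_{\alpha\beta}}$ for all $\alpha,\beta$. These inclusions are provable by Theorem~\ref{thm:pushpop}, and they give $e\le e'$.
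\end{proof}

\section{Axiomatization and Completeness for \SKP}\label{sec:plus}

We now assume KA, \eqref{eq:S}, and all of Figure~\ref{fig:ax}. Cancellation alone no longer suffices, because a valid inclusion can require its right-hand side to pop \emph{more} than its left-hand side. The axiom (Fin), which says that stacks are finite, is the basic example. We derive an induction principle from it, settle the $\dup$-free case, and then carry out a subset construction inside the algebra.

\subsection{Tests and Stack Induction}

A \emph{test} is a program $p$ with $p\le1$. Its \emph{derivative} $\partial_ap=a\,p\,\bar a$ says that $p$ would hold after pushing $a$.

\begin{lemma}\label{lem:tests}\leavevmode
\begin{enumerate}[(a)]
\item Tests form a Boolean algebra under $+$, $\cdot$, and $\neg$. The greatest test below $g$ is $g^\circ$, its complement is $\neg g$, and $(g+g')^\circ=g^\circ+g'^\circ$.
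\item Each $\partial_a$ is an endomorphism of this algebra, and $\partial_a(g^\circ)=(a\,g\,\bar a)^\circ$.
\item $\emp\cdot\bar a=0=a\cdot\emp$.
\item \emph{(Stack induction)} If $p$ is a test with $\emp\cdot p=0$ and $\partial_ap\le p$ for all $a$, then $p=0$.
\end{enumerate}
\end{lemma}

Part~(b) of the next lemma supplies the additional pops. We write $x^{-1}W=\{y\mid xy\in W\}$.

\begin{lemma}\label{lem:regular}
Let $L,W$ range over regular languages.
\begin{enumerate}[(a)]
\item The map $W\mapsto\reg W$ is a homomorphism of Boolean algebras, and $\partial_a\reg W=\reg{a^{-1}W}$.
\item $\reg{LW}\le\pop L\,\reg W\,\push L$.
\item $\reg W$ is central.
\end{enumerate}
\end{lemma}

\subsection{Completeness without $\dup$}

Call a program \emph{local} if it is a regular expression over header tests, assignments, pushes, pops, and the tests $\reg W$. Combining Lemma~\ref{lem:regular}(b) with cancellation gives completeness for local programs.

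\begin{lemma}\label{lem:local}\leavevmode
\begin{enumerate}[(a)]
\item If $e,e'$ are local and $\Sem e\subseteq\Sem{e'}$, then $e\le e'$ is provable.
\item Given finitely many local programs, there is a finite family of local programs, called \emph{cells}, whose relations partition $\Pk\times\Pk$, and such that the relation of each given program is a union of cells.
\end{enumerate}
\end{lemma}

Every other use of negation reduces to the tests $\reg W$. For a matrix $E$, write $E\,\dup$ for the matrix with entries $E_{ij}\cdot\dup$.

\begin{lemma}\label{lem:neg}
Every program $\neg g$ provably equals a local program. Every program provably equals $u(E\,\dup)^*o$, where $u$ is a $0/1$ row vector, and the matrix $E$ and column vector $o$ have local entries.
\end{lemma}

\subsection{Completeness with $\dup$}

\begin{theorem}\label{thm:plus}
KA with~\eqref{eq:S} and the axioms of Figure~\ref{fig:ax} is sound and complete for \SKP.
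\end{theorem}
\begin{proof}
Suppose $\Sem e\subseteq\Sem{e'}$. By Lemma~\ref{lem:neg}, write $e=u(E\,\dup)^*o$ and $e'=u'(E'\dup)^*o'$. We call the matrix indices \emph{states}, and those selected by $u$ or $u'$ \emph{initial}. Let $S_0$ be the set of initial states of $e'$. Take cells for the entries of $E$ and $E'$. For a set $S$ of states of $e'$ and a cell $\delta$, put
\[
S\delta=\{l\mid\Sem\delta\subseteq\Sem{E'_{kl}}\text{ for some }k\in S\}.
\]
Define a matrix $B$ on pairs $(i,S)$, where $i$ is a state of $e$, and tests $r_{(i,S)}$ by
\[
B_{(i,S),(j,S')}=\sum\{\delta\mid\Sem\delta\subseteq\Sem{E_{ij}},\ S\delta=S'\},\qquad
r_{(i,S)}=\Big(\top\sum_{i_0\text{ initial}}(B^*)_{(i_0,S_0),(i,S)}\Big)^{\!\circ}.
\]
A packet $\pi$ passes $r_{(i,S)}$ iff there are $k\ge0$ and packets $\pi_0,\dots,\pi_k=\pi$ with the following property: on input $\pi_0$, after logging $\pi_1,\dots,\pi_k$, the program $e$ can be in state $i$, and $S$ is the set of all states in which $e'$ can be. The following are therefore valid:
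\begin{equation}\label{eq:inv}
1\le r_{(i,S_0)}\ \ (i\text{ initial}),\qquad
r_{(i,S)}E_{ij}\le\sum_{S'}B_{(i,S),(j,S')}\,r_{(j,S')},\qquad
r_{(i,S)}\,o_i\le\sum_{l\in S}o'_l.
\end{equation}
For the first, take $k=0$. For the second, extend $\pi_0,\dots,\pi_k$ by one packet. For the third, if $(\pi_k,\pi')\in\Sem{o_i}$, then $\pi_0\cdots\pi_k\pi'$ is a history of $e$, hence of $e'$, so $(\pi_k,\pi')\in\Sem{o'_l}$ for some $l\in S$. By Lemmas~\ref{lem:neg} and~\ref{lem:local}(a), all of~\eqref{eq:inv} is provable.

Let $R$ be the matrix with $R_{(i,S),i}=r_{(i,S)}$ and all other entries $0$. The second inequality says $RE\le BR$. By (D1), $R(E\,\dup)\le(B\,\dup)R$, so the simulation rule gives $R(E\,\dup)^*\le(B\,\dup)^*R$.

Put $Y=(E'\dup)^*o'$ and $w_{(i,S)}=\sum_{l\in S}Y_l$. The third inequality gives $Ro\le w$. If $l\in S\delta$, then $\delta\le E'_{kl}$ is provable for some $k\in S$ by Lemma~\ref{lem:local}(a), and so $\delta\,\dup\,Y_l\le Y_k$. Thus $(B\,\dup)w\le w$, and
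\[
R(E\,\dup)^*o\le(B\,\dup)^*Ro\le(B\,\dup)^*w\le w.
\]
For initial $i$, row $(i,S_0)$ and the first inequality give $((E\,\dup)^*o)_i\le e'$. Summing over these $i$ proves $e\le e'$.
\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Network Verification}
The closest work is that of Jacobs et al.~\cite{stackat}. We take from it the base language, the laws~\eqref{eq:S}, the untyped case of Lemma~\ref{lem:nf}, and the encoding of squaring used in our lower bound. Histories, the header axioms, and the commutation of $\dup$ with tests come from \NetKAT~\cite{netkat}, which has finitely many packets. Pushdown techniques are used for reachability queries in MPLS networks~\cite{prex}, and Nevatia and Basin~\cite{nb} study quantitative verification of infinite-state networks.

\paragraph{Kleene Algebra with Hypotheses}
The usual route to completeness under hypotheses is to close the language of an expression under them and to represent the closure by another expression~\cite{prw}. Recent work makes such reductions partial~\cite{ck} and extends them to other signatures~\cite{mpw}. A reduction to KA requires a regular closure, and under~\eqref{eq:S} even the closure of $\{\eps\}$ is not regular. Lemma~\ref{lem:cancel} never represents the closure. It uses only the blocks that are contained in it.

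\paragraph{Algebras of Brackets}
Hopkins and Lei\ss~\cite{hl} study the first two laws of~\eqref{eq:S} in $*$-continuous Kleene algebras. The matrix factorization in our proof of Lemma~\ref{lem:nf} is their normal form, and the saturation behind it goes back to Benois~\cite{benois}. We do not assume $*$-continuity, which is an infinitary condition. Mathieu and Desharnais~\cite{md} use similar stack laws in omega algebra with domain.

\paragraph{Prefix-Recognizable Relations and Pushdown Systems}
Local programs without fields denote Caucal's prefix-recognizable relations~\cite{caucal}, and Lemma~\ref{lem:local}(b) is a form of his theorem that these are closed under Boolean operations. His closure results and a subset construction offer another route to bare decidability; Section~\ref{sec:dec} determines the complexity. Our summaries adapt Shepherdson's tables for two-way automata~\cite{shep}. Related loop summaries are used for PDL with intersection and converse~\cite{gll}, and annotating a stack with automaton states is a standard device~\cite{eks}. The depth-first simulation of an alternating machine follows the pattern of known lower bounds for pushdown model checking~\cite{bem}.

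\paragraph{Tests Built from Programs}
The operator $e^\circ$ is known as graph loop. Nakamura~\cite{nakamura} studies it over arbitrary relational models, and Sedl\'ar~\cite{sedlar} studies the related domain and antidomain operators. Our theorems concern the equations of one particular infinite model.

\section{Future Work}

The proof of Theorem~\ref{thm:plus} uses negation to express invariants on stacks. We do not know whether \SK with $\dup$ alone has a finite axiomatization in its own signature. The procedure of Section~\ref{sec:dec} has not been implemented. It enumerates headers and summaries, and a practical version would have to represent both symbolically.

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:summary}]
Order the automata so that the one for $g$ precedes any automaton with an edge labeled $\neg g$. Let $\Lambda_j(s)$ be the restriction of $\Lambda(s)$ to the first $j$ automata. We prove the lemma for $\Lambda_j$ by induction on $j$. The case $j=0$ is trivial.

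For $j>0$, restrict all relations to the first $j$ automata. Let $T$ be the set of values of $\Lambda_{j-1}$, and let $\tau\mapsto a\tau$ be the update given by the induction hypothesis. The silent steps at stack $s$ that leave the stack unchanged form a relation $J(\tau)$. It depends only on $\tau=\Lambda_{j-1}(s)$, because $\tau$ determines every negation in these automata. Let $(U(\tau))_{\tau\in T}$ be the least solution of
\[
U(\tau)=\Big(J(\tau)\cup\bigcup_{a}P_a\,U(a\tau)\,Q_a\Big)^*.
\]
Then $U(\Lambda_{j-1}(s))$ describes exactly the silent runs from $s$ to $s$ in which every stack has $s$ as a suffix. One inclusion is by induction on the fixed-point iteration. The other is by induction on the length of the run, cutting it at its visits to $s$.

Now cut an arbitrary silent run from $as$ to $as$ at its visits to $as$. Each piece either keeps $as$ as a suffix, or pops $a$, runs from $s$ to $s$, and pushes $a$. Therefore
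\[
\Lambda_j(\eps)=U(\Lambda_{j-1}(\eps)),\qquad
\Lambda_j(as)=\big(U(a\Lambda_{j-1}(s))\cup Q_a\,\Lambda_j(s)\,P_a\big)^*.
\]
As $\Lambda_j(s)$ determines $\Lambda_{j-1}(s)$, this is the required function. There are $O(n)$ stages. Each involves at most $2^{|C|^2}$ summaries, and its fixed point is reached within $|C|^22^{|C|^2}$ rounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Every pair in the product is realized by concatenating runs. For the converse, use induction on $k$. The case $k=0$ is the definition of $\Lambda$. If $k>0$, cut the run at its last configuration with stack $s_0$. The first part is described by $\Lambda(s_0)$. The rest never returns to $s_0$ and ends at $s_k$. Since stacks form a tree, its first step moves to $s_1$, and is thus in $X_1$. Apply the induction hypothesis to what remains.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Alternating polynomial space equals EXPTIME, and alternating exponential space equals 2EXPTIME~\cite{cks}. Both classes are closed under complement, so it suffices to reduce acceptance by a fixed alternating machine to inequivalence.

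\emph{The machine.} We may assume that each state is accepting, existential, or universal, and that each non-accepting configuration has two successors, numbered $0$ and $1$. Rejection is modeled by looping, and an input is accepted iff it has a finite accepting computation tree. On a given input, configurations are words of some length $\ell$ over an alphabet $\Gamma$, with exactly one symbol carrying the state. The head never leaves these $\ell$ cells. Let $c_{\mathsf{in}}$ be the initial configuration, and let
\[V=\Gamma\uplus\{\mathsf A,\mathsf E_0,\mathsf E_1,\mathsf U_0,\mathsf U_1,\#\}.\]
The \emph{markers} $\mathsf A$, $\mathsf E_j$, $\mathsf U_j$ have the kinds accepting, existential, and universal. There are maps $\nu_0,\nu_1:V^3\to\Gamma$ such that symbol $i$ of successor $j$ of $c_1\cdots c_\ell$ is $\nu_j(c_{i-1},c_i,c_{i+1})$, for any choice of $c_0,c_{\ell+1}\notin\Gamma$.

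\emph{Guessing a tree.} Define
\begin{align*}
\mathit{child}(m)&=m\cdot\push\Gamma^\ell\cdot m\cdot\dup\cdot\bar m,\\
\mathit{back}&=\mathsf A\cdot\dup\cdot\bar{\mathsf A}\cdot\pop\Gamma^\ell\cdot\big((\bar{\mathsf E}_0+\bar{\mathsf E}_1+\bar{\mathsf U}_1)\,\pop\Gamma^\ell\big)^*,\\
\mathit{step}&=\mathit{child}(\mathsf E_0)+\mathit{child}(\mathsf E_1)+\mathit{child}(\mathsf U_0)+\mathit{back}\cdot\bar{\mathsf U}_0\cdot\mathit{child}(\mathsf U_1),\\
e&=\push\#\cdot\push{c_{\mathsf{in}}}\cdot\mathit{step}^*\cdot\mathit{back}\cdot\pop\#.
\end{align*}
Between steps, the stack above $\#$ holds a branch: words in $\Gamma^\ell$ separated by markers. A separator $\mathsf U_0$ can only be removed by starting the corresponding $\mathsf U_1$ child. So on any input, the complete runs of $e$ are the depth-first traversals of the finite trees of the following shape. Nodes are labeled by words in $\Gamma^\ell$, and the root by $c_{\mathsf{in}}$. Each node is a leaf, or has one outgoing edge marked $\mathsf E_0$ or $\mathsf E_1$, or has two marked $\mathsf U_0$ and $\mathsf U_1$.

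For each edge from $c$ to $c'$ marked $m$, the run logs a stack beginning with $m\,c'\,m\,c\,m'$. For each leaf $c$, it logs a stack beginning with $\mathsf A\,c\,m'$. In both cases $m'\notin\Gamma$, and nothing else is logged.

\emph{Detecting errors.} Let $\mathit{Err}$ be the union of the following languages, where $\gamma\in\Gamma$, $j\in\{0,1\}$, and $m\in\{\mathsf E_j,\mathsf U_j\}$:
\begin{itemize}
\item $\mathsf A\,\Gamma^*\gamma$, where $\gamma$ carries a non-accepting state;
\item $m\,\Gamma^*m\,\Gamma^*\gamma$, where $\gamma$ carries a state whose kind differs from that of $m$;
\item $m\,\Gamma^*\gamma\,V^{\ell-1}v_1v_2v_3$, where $\gamma\ne\nu_j(v_1,v_2,v_3)$.
\end{itemize}
In the last case, if $\gamma$ is symbol $i$ of $c'$, then $v_1v_2v_3$ is the window of $m\,c\,m'$ centered at symbol $i$ of $c$. By induction from the root, the traversed tree is an accepting computation tree iff no logged stack has a prefix in $\mathit{Err}$. The program
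\[
e'=(\top\dup)^*\cdot\top\cdot\dup\cdot\pop{\mathit{Err}}\cdot\top\cdot(\dup\,\top)^*
\]
denotes all histories in which some logged stack does have such a prefix. Hence the machine accepts iff $e+e'\not\equiv e'$.

\emph{Size.} If $\ell$ is polynomial, write out all powers and use no fields. If $\ell$ is exponential, expand the powers, including the run of blanks in $c_{\mathsf{in}}$, by $g^{2k}=(g^k)^2$ and $g^{2k+1}=(g^k)^2g$. Following~\cite{stackat}, name three values $0,1,2$ and replace each square $g^2$ by
\[
\mut f0\,\Big(\big(\tst f0\mut f1+\tst f1\mut f2\big)\,g\Big)^*\,\tst f2
\]
with a fresh field $f$. On every header, this has the same effect on the stack as $gg$. The changes to headers are harmless, because membership in $\Sem{e'}$ depends only on the logged stacks. Both programs now have polynomial size, and neither uses negation.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nf}]
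By~\eqref{eq:typing}, each $t_\tau$ is idempotent and at most $1$, and $t_\tau a=a\bar a\,t_\tau a\le a\,t_{a\tau}$. Hence
\begin{equation}\label{eq:move}
t_\tau\,a=t_\tau\,a\,t_{a\tau},\qquad a\,t_\sigma=\sum_{\tau\,:\,a\tau=\sigma}t_\tau\,a.
\end{equation}
So the finite set $\mathcal B$ of sums of $t_\tau$'s is closed under sums, products, and the maps $p\mapsto a\,p\,\bar b$.

Write the expression as $uA^*v$ with $A=J+P+Q$, where $J$ has entries in $\mathcal B$, the entries of $P$ are sums of pushes, and those of $Q$ are sums of pops. Iterate $N\mapsto N+NN+PNQ$, starting from $1+J$. The entries stay in $\mathcal B$, so we reach a matrix $N\le A^*$ with $1+J+NN+PNQ\le N$. Put $Z=N(QN)^*(PN)^*\le A^*$. Then $1+JZ+QZ\le Z$, and
\[
PZ=PN(PN)^*+(PNQ)N(QN)^*(PN)^*\le Z.
\]
Thus $A^*=Z$. Inserting $1=\sum_\tau t_\tau$ before $(PN)^*$, we obtain a finite sum of terms $g'\,t_\tau\,g$, where $g'$ uses only pops and the $t_\sigma$, and $g$ uses only pushes and the $t_\sigma$.

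It remains to remove the $t_\sigma$ from $g$ and $g'$. Write $g=u_1A_1^*v_1$, where $A_1$ is the matrix of an NFA without empty edges and with state set $I$. Define a matrix $B$ on $I\times T$ as follows. Each edge $i\xrightarrow{t_\sigma}j$ gives an edge $(i,\sigma)\xrightarrow{1}(j,\sigma)$. Each edge $i\xrightarrow{a}j$ gives edges $(i,\sigma)\xrightarrow{a}(j,a\sigma)$ for all $\sigma$. Let $\Theta$ be diagonal with entry $t_\sigma$ at $(i,\sigma)$, and let $R$ be the $0/1$ matrix of the projection $I\times T\to I$. Then $\Theta RA_1=\Theta BR$ by construction, and $\Theta B=\Theta B\Theta$ by~\eqref{eq:move}. Two uses of the simulation rule give
\[
\Theta RA_1^*=(\Theta B)^*\Theta R=\Theta B^*R.
\]
The entries of $B^*R$ contain only pushes, so $t_\tau g=t_\tau\push{L'}$ for some regular $L'$. Finally, KA, \eqref{eq:S}, and~\eqref{eq:typing} are invariant under reversing products and exchanging $a$ with $\bar a$. So, symmetrically, $g't_\tau=\pop L\,t_\tau$ for some regular $L$.
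\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:header}]
By (H6) we can compute one field at a time. Then (H1)--(H5) give
\[
\iota_{\alpha\beta}\iota_{\beta\gamma}=\iota_{\alpha\gamma},\qquad
\iota_{\alpha\beta}\iota_{\beta'\gamma}=0\quad(\beta\ne\beta'),\qquad
\sum_\alpha\iota_{\alpha\alpha}=1,
\]
as well as $\tst fv=\sum_{\alpha(f)=v}\iota_{\alpha\alpha}$ and $\mut fv=\sum_\alpha\iota_{\alpha,\alpha[f\mapsto v]}$. So $0$, $1$, the header primitives, and the members of $\mathcal X$ have the required form. Central programs are closed under sums and products, and under star by the simulation rule. For matrices with central entries, it follows that $\widehat X+\widehat Y=\widehat{X+Y}$ and $\widehat X\,\widehat Y=\widehat{XY}$.

For star, fix a header $\gamma$ and let $w$ be the column vector with $w_\alpha=\iota_{\gamma\alpha}$. Then $Xw=w\widehat X$, so $X^*w=w(\widehat X)^*$. Multiplying component $\alpha$ on the left by $\iota_{\alpha\gamma}$ and summing over $\alpha$ gives $\widehat{X^*}=(\widehat X)^*$.
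\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tests}]
(a) Each $\neg g$ is a test by (N1). For a test $p$, (N4) and (N5) give $\neg\neg p=p$. Then (N1), and (N2) applied to $p$ and to $\neg p$, give $p+\neg p=1$ and $\neg p\cdot p=0=p\cdot\neg p$. For tests $p,q$ we obtain $p=p(p+\neg p)=pp$ and $pq=pq(p+\neg p)=pqp=(p+\neg p)qp=qp$. So tests form a Boolean algebra, in which $g^\circ$ and $\neg g$ are complements. By (N3) and De Morgan's law, $(-)^\circ$ is additive, hence monotone. We have $g^\circ\le g$ by (N4), and any test $p\le g$ satisfies $p=p^\circ\le g^\circ$.

(b) The map $\partial_a$ preserves $0$, $1$, and sums. Since $\bar aa$ is a test, it commutes with $p$, and so
\begin{equation}\label{eq:der}
(\partial_ap)\,a=a\,p\,\bar aa=a\bar aa\,p=a\,p.
\end{equation}
Thus $\partial_ap\cdot\partial_aq=a\,pq\,\bar a$, and $\partial_a$ is a Boolean endomorphism. The test $\partial_a(g^\circ)$ lies below $ag\bar a$, hence below $q=(ag\bar a)^\circ$. Conversely, $\bar aqa$ is a test below $\bar aa\,g\,\bar aa\le g$. So $\bar aqa\le g^\circ$, and $q=a\bar a\,q\,a\bar a\le\partial_a(g^\circ)$.

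(c) The tests $\emp$ and $\bar aa$ are disjoint, and $\bar a=(\bar aa)\bar a$ and $a=a(\bar aa)$.

(d) By~\eqref{eq:der}, $ap\le pa$ for all $a$. By the simulation rule, $\push{V^*}\,p\le p\,\push{V^*}$. Multiplying (Fin) on the right by $p$ gives $p\le\pop{V^*}\cdot\emp\cdot p\cdot\push{V^*}=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
(a) The program $\push W$ equals $\sum_b\push{b^{-1}W}\,b$, plus $1$ if $\eps\in W$. Using~\eqref{eq:S} and Lemma~\ref{lem:tests}(c), we get
\[
a\cdot\pop{V^*}\cdot\emp=\pop{V^*}\cdot\emp,\qquad
\emp\cdot\push W\cdot\bar a=\emp\cdot\push{a^{-1}W}.
\]
So $\partial_a\reg W=\reg{a^{-1}W}$ by Lemma~\ref{lem:tests}(b). Moreover,
\begin{equation}\label{eq:base}
\emp\le\reg W\ \text{ if }\eps\in W,\qquad\qquad\reg W\cdot\emp=0\ \text{ if }\eps\notin W.
\end{equation}
In the first case, $\emp$ is a test below $\pop{V^*}\cdot\emp\cdot\push W$. In the second, $\push W\cdot\emp=0$.

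The map $\reg-$ preserves finite unions by Lemma~\ref{lem:tests}(a), and $\reg{V^*}=1$ by (Fin). For disjoint $W,W'$, consider $p=\sum_x\reg{x^{-1}W}\reg{x^{-1}W'}$. This is a finite sum, because regular languages have finitely many quotients. We have $\partial_ap\le p$, and $\emp\cdot p=0$ by~\eqref{eq:base}. Stack induction gives $p=0$, so $\reg W\reg{W'}=0$. Hence $\reg-$ also preserves complements.

(b) Fix $W$. Put $g_L=\pop L\reg W\push L$ and $p_L=\reg{LW}\cdot\neg g_L$. It suffices to show $p_L=0$.

If $\eps\notin LW$, then $\emp\cdot p_L=0$ by~\eqref{eq:base}. Otherwise $\emp\le\reg W\le g_L$, and again $\emp\cdot p_L=0$. Next, $\partial_ap_L=\reg{a^{-1}(LW)}\cdot\neg(a\,g_L\bar a)$. The language $a^{-1}(LW)$ is $(a^{-1}L)W$, together with $a^{-1}W$ if $\eps\in L$. Correspondingly, $a\,g_L\bar a$ lies above $g_{a^{-1}L}$, and also above $\reg{a^{-1}W}$ if $\eps\in L$. Hence $\partial_ap_L\le p_{a^{-1}L}$. Now apply stack induction to the finite sum $\sum_xp_{x^{-1}L}$.

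(c) It suffices to show that $\neg g$ is central whenever $g$ is. The program $q=\iota_{\beta\alpha}\,g^\circ\iota_{\alpha\beta}$ lies below both $1$ and $g$, so $q\le g^\circ$. Since $g^\circ$ commutes with the test $\iota_{\alpha\alpha}$,
\[
\iota_{\beta\alpha}\,g^\circ=q\,\iota_{\beta\alpha}\le g^\circ\iota_{\beta\alpha},\qquad
g^\circ\iota_{\alpha\beta}=\iota_{\alpha\beta}\,q\le\iota_{\alpha\beta}\,g^\circ.
\]
As $\alpha,\beta$ are arbitrary, $g^\circ$ is central. Finally, if $\iota$ commutes with a test $p$, then $\iota\cdot\neg p=\neg p\cdot\iota\cdot\neg p=\neg p\cdot\iota$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
We first treat local programs without header primitives.

\emph{Normal forms.} Suppose that $\theta$ maps $V^*$ onto a finite set $T$, and that $\theta(ay)$ depends only on $a$ and $\theta(y)$. Write $a\theta(y)=\theta(ay)$. Then the tests $t_\tau=\reg{\theta^{-1}(\tau)}$ form a typing. Indeed, Lemma~\ref{lem:regular}(a) gives the first two conditions of~\eqref{eq:typing} and $t_\tau\le\partial_at_{a\tau}$, whence $\bar a\,t_\tau a\le\bar aa\,t_{a\tau}\,\bar aa\le t_{a\tau}$. Take for $\theta$ a morphism that recognizes every $W$ occurring in the given programs. By Lemma~\ref{lem:nf}, each of these programs is a finite sum of terms
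\begin{equation}\label{eq:pr}
\pop L\,\reg W\,\push{L'}.
\end{equation}

Choose a surjective morphism $h:V^*\to M$ onto a finite monoid that recognizes all languages in these sums and all the languages $V^*a$. Any one of the programs, say $e'$, then has the form
\[
e'=\sum_{(m,k,n)\in D_0}\pop{[m]}\,\reg{[k]}\,\push{[n]}.
\]
A pair of stacks is in $\Sem{e'}$ iff it has a \emph{witness}, meaning a word $y'$ such that the pair is $(x'y',z'y')$ with $(h(x'),h(y'),h(z'))\in D_0$.

\emph{A finer typing.} As in the Sch\"utzenberger product of monoids, now put
\[
\theta(y)=\{(h(y_1),h(y_2))\mid y=y_1y_2\}.
\]
This set determines $h(y)$, and $\theta(ay)=\{(1,h(ay))\}\cup\{(h(a)k_1,k_2)\mid(k_1,k_2)\in\theta(y)\}$. So $\theta$ gives a typing, which we use for blocks. Let
\[
D=\{(m,\tau,n)\mid(mk_1,k_2,nk_1)\in D_0\text{ for some }(k_1,k_2)\in\tau\}.
\]
We make two observations about a pair $(xy,zy)$.
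\begin{enumerate}[(O1)]
\item It has a witness that is a suffix of $y$ iff $(h(x),\theta(y),h(z))\in D$.
\item Any other witness is $wy$ for a nonempty common suffix $w$ of $x$ and $z$. Whether such a witness exists depends only on $x$, $z$, and $h(y)$.
\end{enumerate}
In particular, whether $(xy,zy)\in\Sem{e'}$ depends only on $x$, $z$, and $\theta(y)$.

\emph{Part (a).} Let $(m,\tau,n)\in D$, with $(k_1,k_2)$ as in the definition of $D$. By Lemma~\ref{lem:regular}(a) and~(b),
\[t_\tau\le\reg{[k_1][k_2]}\le\pop{[k_1]}\,\reg{[k_2]}\,\push{[k_1]}.\]
So $\blk(m,\tau,n)\le\pop{[mk_1]}\reg{[k_2]}\push{[nk_1]}\le e'$. Thus $\blk(D)\le e'$.

Let $G$ be the set of triples whose block denotes a subset of $\Sem{e'}$. Each $\reg{[k]}$ is a sum of $t_\tau$'s, so $e$ is a sum of blocks, and $e\le\blk(G)$. It remains to check the hypothesis of Lemma~\ref{lem:cancel}. Let $(m,\tau,n)\in G\setminus D$, and fix $y$ with $\theta(y)=\tau$. For all $x\in[m]$ and $z\in[n]$, the pair $(xy,zy)$ has a witness. By (O1) and (O2), $x$ and $z$ end in the same letter. This gives~(i), for a single letter $a$. For~(ii), let $m'a=m$, $n'a=n$, $x\in[m']$, and $z\in[n']$. Then $(xay,zay)\in\Sem{e'}$. It follows that $(xy_1,zy_1)\in\Sem{e'}$ for every $y_1$ with $\theta(y_1)=\theta(ay)=a\tau$. Hence $(m',a\tau,n')\in G$. We conclude that $e\le\blk(G)\le\blk(D)\le e'$.

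\emph{Part (b).} By the choice of $h$, each class $[m]$ is $\{\eps\}$ or is contained in some $V^*a$. Call $(m,\tau,n)$ \emph{reduced} if $[m]$ and $[n]$ are not contained in the same $V^*a$. Every pair of stacks is uniquely of the form $(xy,zy)$ with $x,z$ having no nonempty common suffix. So the reduced blocks partition $V^*\times V^*$. By (O1) and (O2), a reduced block is contained in $\Sem{e'}$ if its triple is in $D$, and is disjoint from $\Sem{e'}$ otherwise. The blocks do not depend on which given program we called $e'$, so they serve as cells.

\emph{Headers.} By Lemmas~\ref{lem:regular}(c) and~\ref{lem:header}, every local program equals some $\widehat X$ whose entries are local and have no header primitives. Part~(a) follows entrywise, as in Theorem~\ref{thm:full}. For part~(b), take cells $\delta$ for all the entries, and use the programs $\iota_{\alpha\beta}\,\delta$.
\end{proof}

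\begin{proof}[Proof of Lemma~\ref{lem:neg}]
A regular expression over local programs and $\dup$ can be written as
\[u(A+K\dup)^*v=u(A^*K\,\dup)^*A^*v,\]
where $A$ is local and $K$ is a $0/1$ matrix. This has the required form. By induction on the nesting of negations, it therefore suffices to show that $\neg g$ equals a local program when $g=u(E\,\dup)^*o$. Unfolding the star writes $g$ as $g_0=uo$ plus a finite sum of terms $g_1\cdot\dup\cdot g_2$. By (N3) and (D2), $\neg g=\neg g_0$.

Write $g_0=\widehat X$, with each entry a sum of terms~\eqref{eq:pr}. The set $W_\alpha=\{s\mid(s,s)\in\Sem{X_{\alpha\alpha}}\}$ is regular, since each term contributes $(L\cap L')W$. Put
\[
p=\sum_\alpha\iota_{\alpha\alpha}\reg{W_\alpha},\qquad
\Delta=\pop{V^+}+\push{V^+}+\sum_{a\ne b}\pop{V^*}\,\bar a\,b\,\push{V^*}.
\]
The program $\Delta$ relates exactly the pairs of distinct stacks. So the inclusions
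\[
p\le g_0\le p+\Delta+\sum_{\alpha\ne\beta}\iota_{\alpha\beta}X_{\alpha\beta}
\]
are valid, and they are provable by Lemma~\ref{lem:local}(a). We apply $(-)^\circ$ and show that the extra summands vanish.

The inclusion $a\Delta\bar a\le\Delta$ is valid, hence provable, so $\partial_a(\Delta^\circ)\le\Delta^\circ$. Every word of actions in $\Delta$ begins with a pop or ends with a push. So $\emp\cdot\Delta^\circ\le\emp\cdot\Delta\cdot\emp=0$ by Lemma~\ref{lem:tests}(c). By stack induction, $\Delta^\circ=0$.

For $\alpha\ne\beta$, let $q=(\iota_{\alpha\beta}X_{\alpha\beta})^\circ$. Then $\iota_{\gamma\gamma}\,q=0$ for $\gamma\ne\alpha$, and $\iota_{\alpha\alpha}\,q=q\,\iota_{\alpha\alpha}\le X_{\alpha\beta}\,\iota_{\alpha\beta}\iota_{\alpha\alpha}=0$. So $q=0$.

Hence $g_0^\circ=p$, and $\neg g=\neg p=\sum_\alpha\iota_{\alpha\alpha}\reg{V^*\setminus W_\alpha}$, which is local.
\end{proof}

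\end{document}
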